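# Dimension-free calibration of arbitrary outlier detectors for Gaussian functional data with mean-shift outliers

Claude

*Autonomous unpublished manuscript*

## Summary

The false positive rate of an outlier detector is a probability under the law of the clean curves, and it has to be estimated from a sample that contains the outliers. We study this problem for Gaussian curves with a common unknown covariance, when at most a known fraction $\rho<1/2$ of the $N$ curves have arbitrarily shifted means. In infinite dimensions the clean law cannot be estimated in total variation, even without outliers. We prove that the probability it assigns to any given set can nevertheless be estimated with error $O\{(\log N)^{-1/2}\}$, with a constant depending only on $\rho$. The rate is minimax optimal, being unimprovable already for a half-line and scalar data. Consequently, once a vanishing fraction of the curves is set aside, any detector fitted to the rest can be given $p$-values within this distance of those of an oracle who knows the clean law. The method only evaluates the detector at linear combinations of the observed curves. The rate-optimal version takes superpolynomial time; a polynomial-time version has error $O\{(\log\log N)^{-1/2}\}$.

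*Some key words:* Empirical null; False positive rate; Lindeberg method; Mean-shift contamination; Minimax rate; Swamping.

## 1. Introduction

Outlying curves are detected with principal component scores, depths, functional boxplots and many other measures of outlyingness. Each needs a threshold, and the threshold depends on the unknown law of the clean curves. We consider the model of Ren et al. (2017),

$$X_i=\mu_0+\theta_i+\varepsilon_i\quad(i=1,\ldots,N),\qquad \theta_i=0\ \ (i\notin\mathcal O_N),\qquad |\mathcal O_N|\le\rho N .\tag{1}$$

The curves lie in a separable Banach space $\mathcal E$, such as $L^2[a,b]$, $C[a,b]$ or the space of values on a common grid. The errors are independent, with an unknown centred Gaussian law $\gamma$. The mean $\mu_0$, the outlier set $\mathcal O_N$ and the shifts $\theta_i$ are unknown and nonrandom, and the bound $\rho\in(0,1/2)$ is known. Let $P_0$ be the law of a clean curve.

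Ren et al. (2017) select a presumably clean subset by least trimmed squares and derive a chi-squared threshold for one statistic. Their limit requires a fixed number of principal components and consistent estimators of the mean and eigenpairs. They also point out that false positive rates are hard to control for rank-based graphical methods, such as that of Sun & Genton (2011), for want of a distribution theory. This raises the question of which detectors can be calibrated under (1).

Conformal inference calibrates any detector, but it needs a clean reference sample (Bates et al., 2023). With a contaminated sample its $p$-values can be wrong by an amount of order $\rho$. Bashari et al. (2025) show that they are conservative when outliers tend to score highly, and recover power by having some observations labelled.

A second approach is to estimate $P_0$. For scalar data, Jin & Cai (2007) and Cai & Jin (2010) use the empirical characteristic function, and Kotekal & Gao (2024) show that the minimax rate for fixed $\rho$ is $(\log N)^{-1/2}$. In $\mathbb R^d$ with known covariance, Diakonikolas et al. (2025) estimate the mean in polynomial time, with a sample size nearly linear in $d$. This approach cannot cover all detectors for functional data. Even without outliers, the minimax total variation risk for a Gaussian law on $\mathbb R^d$ is of order $\min(1,dN^{-1/2})$ (Devroye et al., 2020).

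We show that every detector can nonetheless be calibrated under (1), at the optimal rate for scalar data. No condition is placed on the detector beyond measurability, and none on the dimension, the covariance or the shifts. We know of no earlier result that gives consistency uniformly over detectors and Gaussian laws, at any rate.

The argument has two parts. First, given two candidate clean subsets of which one is right, we recover the null probability without being told which. To do so we move from one candidate to the other by exchanging curves with tiny coefficients. On that scale any detector behaves like a polynomial of degree at most two, to which Fourier methods apply. Second, a min–max over pairs of subsets removes the need for candidates.

Several ingredients are borrowed. The exchange is the method of Lindeberg (1922), and the Fourier step follows Jin & Cai (2007) and Kotekal & Gao (2024). Recombining Gaussian observations underlies rotation tests (Langsrud, 2005). De et al. (2019) use Gaussian smoothing to probe a black-box function at dimension-free cost, and Diakonikolas et al. (2025) use weights to suppress large shifts. The min–max resembles those of Baraud et al. (2017) and Lecué & Lerasle (2020). Lemma 5 adapts the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012).

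## 2. Methods and properties

### 2·1. A min–max estimator of null probabilities

Let $\phi:\mathcal E\to[0,1]$ be a Borel function, for instance the indicator of a rejection region. We wish to estimate $\psi=P_0\phi=\int\phi\,dP_0$. A *query* is a value $\phi(\sum c_iX_i)$ with $\sum c_i=\sum c_i^2=1$. If all the curves involved are clean, this combination has law $P_0$. Our estimator sees the curves only through queries.

Throughout, $C$ and $c$ are positive constants that depend only on $\rho$ and may change from line to line. The integer $T\ge T_0(\rho)$ sets the accuracy, and $\rho_1=(\rho+1/2)/2$. Operations are counted in real arithmetic, with one operation for each query.

A *labelled population* is a law of $(X,\ell_1,\ell_2)\in\mathcal E\times\{0,1\}^2$ with the following properties for some $W\in\{1,2\}$, called the *correct side*:

(a) $X=\mu_0+\theta+Z$, where $Z\sim\gamma$ is independent of $(\theta,\ell_W)$;

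(b) $\mathrm{pr}(\ell_W=1)=1-\rho$, and $\theta=0$ whenever $\ell_W=1$;

(c) the other label equals one with probability at least $\rho_1$.

The other label may depend on $X$ in any way.

**Proposition 1.** *There is a $[0,1]$-valued statistic $\Psi$ of $k\le\exp(CT^2)$ independent labelled curves such that $E|\Psi-\psi|\le C/T$ for every labelled population, whichever side is correct. It is computed from the labels and from queries, in a number of operations polynomial in $k$.*

The statistic is constructed in §2·3. Put $\beta=kT^2$ and $n=k\beta(\beta+1)$, so that $n\le\exp(CT^2)$.

**Definition 1.** *Given $n$ curves and $H_1,H_2\subset\{1,\ldots,n\}$, let $\ell_j$ indicate membership of $H_j$. Let $\Psi(H_1,H_2)$ be the average of $\Psi$ over all ordered $k$-tuples of distinct indices. The min–max estimate is*

$$\tilde\psi=\min_{|H_1|>n/2}\ \max_{|H_2|>n/2}\Psi(H_1,H_2).$$

**Algorithm 1.** Estimation of a null probability.

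*Step* 1. Draw $N$ subsets of size $n$ from $\{1,\ldots,N\}$, independently and uniformly.

*Step* 2. Compute $\tilde\psi$ from the curves in each subset, and let $\hat\psi$ be the average.

**Theorem 1.** *Under model (1), for every space $\mathcal E$, every Borel $\phi:\mathcal E\to[0,1]$ and every $N\ge n^4$,*

$$\mathrm{pr}\big(|\hat\psi-P_0\phi|>C/T\big)\le4\exp(-N^{1/4}),$$

*and Algorithm 1 uses at most $NC^n$ operations. In particular, for $N\ge N_0(\rho)$ and with the same probability bound:*

*(i) a choice $T\asymp(\log N)^{1/2}$ gives error at most $C(\log N)^{-1/2}$;*

*(ii) a choice $T\asymp(\log\log N)^{1/2}$ gives error at most $C(\log\log N)^{-1/2}$, with a number of operations polynomial in $N$.*

The rate in (i) cannot be improved. The following bound is essentially that of Kotekal & Gao (2024); we include a short proof.

**Theorem 2.** *Let $\mathcal E=\mathbb R$ and $\gamma=N(0,1)$, and let $\phi$ be the indicator of $(0,\infty)$. For $N\ge N_0(\rho)$, every estimator of $P_0\phi$ has error at least $c(\log N)^{-1/2}$ with probability at least $1/4$ under some instance of (1).*

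Thus, for fixed $\rho$, the hardest rejection region in any dimension has the same minimax rate as a half-line. The restriction $\rho<1/2$ is necessary, since with two equal groups $P_0$ is not identifiable.

### 2·2. Threshold rule for an arbitrary detector

A detector is any measurable rule that assigns a real score to each curve of a sample. It may fit a model, trim observations or choose the number of principal components from the data.

**Algorithm 2.** Calibration of a detector.

*Step* 1. Set aside a uniformly random set $\mathcal C$ of $\lceil N^{1/2}\rceil$ indices, and apply the detector to the other curves.

*Step* 2. For $i\notin\mathcal C$, let $s_i(x)$ be the score that the $i$th curve would receive if it were replaced by $x$. Let $\phi_i$ be the indicator of $\{x:s_i(x)\ge s_i(X_i)\}$.

*Step* 3. Estimate $P_0\phi_i$ by applying Algorithm 1 to the curves in $\mathcal C$, with $\rho_1$ in place of $\rho$ and $T$ as in Theorem 1(i). Call the estimate $\hat p_i$, and declare the curve outlying if $\hat p_i\le\alpha$.

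An oracle who knew $P_0$ would use the exactly valid $p$-value $p_i^*=P_0\phi_i$.

**Theorem 3.** *Under model (1) with $N\ge N_0(\rho)$, for every detector,*

$$\mathrm{pr}\Big\{\max_{i\notin\mathcal C}|\hat p_i-p_i^*|\le C(\log N)^{-1/2}\Big\}\ge1-N^{-1}.$$

*For every $i\notin\mathcal O_N$ and $\alpha\in(0,1)$,*

$$\mathrm{pr}(\hat p_i\le\alpha\mid i\notin\mathcal C)\le\alpha+C(\log N)^{-1/2}.$$

*This probability is also at least $\alpha-C(\log N)^{-1/2}$ if, almost surely, $s_i(\cdot)$ has no atoms under $P_0$.*

The first statement covers the outliers as well. The flagged set therefore lies, with high probability, between the oracle's flagged sets at levels $\alpha\pm C(\log N)^{-1/2}$. The curves in $\mathcal C$ can be tested by repeating the procedure with a second, disjoint set.

### 2·3. Combining two candidate subsets

We now construct the statistic of Proposition 1. Let $P$ be the law of $X$, let $P_j$ be its law given $\ell_j=1$, and let $\nu$ be its law given $\ell_1=\ell_2=1$. The last event has probability at least $\rho_1-\rho$. We can therefore sample from all four laws, and

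$$P_W=P_0,\qquad \nu\le CP_0 .\tag{2}$$

We build a chain of numbers $h_0=P_1\phi,h_1,\ldots,h_{\rm end}=P_2\phi$, and *charge* each link $(h_{j-1},h_j)$ to one of the two sides. Then

$$h_0+\sum_{\text{side 1}}(h_j-h_{j-1})=h_{\rm end}-\sum_{\text{side 2}}(h_j-h_{j-1}).\tag{3}$$

If the absolute increments charged to the correct side sum to at most $C/T$, this common value is within $C/T$ of $\psi$. Nothing needs to be known about the other increments. The statistic $\Psi$ is (3), with each $h_j$ estimated from the data and the result truncated to $[0,1]$.

Write $U_j(m,s)$ for a linear combination of independent draws from $P_j$ whose coefficients have sum $m$ and sum of squares $s$. Unless the coefficients are specified, we use $T^9$ terms, which suffices for all pairs $(m,s)$ below. Different combinations are independent. On the correct side,

$$U_W(m,s)\sim m\mu_0+s^{1/2}Z,\tag{4}$$

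whatever the coefficients.

A *hybrid at position* $(m,s)$ is a number $E\phi\{U_1(1-m,1-s)+U_2(m,s)\}$. We join two hybrids at the same position by two links. The first changes the coefficients of side 1 and is charged to side 1; the second does the same for side 2. By (4), the link charged to the correct side has increment zero. Thus coefficients can be changed freely along the chain.

*The ends of the chain.* At position $(0,0)$ side 2 contributes no Gaussian noise, so a separate device is needed. Let $V=v_1Y_1+v_2Y_2+v_3Y_3$. Here the $Y_j$ are independent draws from $\nu$, and $v$ is uniform on $T^2$ equally spaced points of the circle $\{\sum v_j=\sum v_j^2=1\}$. With $t=T^{-1}$, $r_0=1-T^{-6}$ and $Y\sim P_1$, put

$$\begin{aligned}
h_1&=E\phi\{U_1(1-t,1-t^2)+tV\},\\
h_2&=E\phi\{U_1(1-t,1-t^2)+tr_0V+tU_2(1-r_0,1-r_0^2)\},\\
h_3&=E\phi\{U_1(1-t,1-t^2)+tr_0Y+tU_2(1-r_0,1-r_0^2)\}.
\end{aligned}$$

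Charge the three links from $h_0$ to $h_3$ to sides 1, 2 and 1, respectively.

**Lemma 1.** *Each of these links that is charged to the correct side has absolute increment at most $C/T$.*

The number $h_3$ is a hybrid at $(m_0,s_0)$, where $m_0=T^{-7}$ and $T^{-8}\le s_0\le2T^{-8}$. Interchanging the sides gives three links from a hybrid at $(1-m_0,1-s_0)$ to $P_2\phi$.

*The middle of the chain.* Let $\delta=\exp(-pT^2)$, where $p=p(\rho)$ is a large constant, and let $n_1=\lceil\delta^{-2}\rceil$. We travel from $(m_0,s_0)$ to $(1-m_0,1-s_0)$ by steps of two kinds.

A *linear step* transfers one draw with coefficient $a$ from side 1 to side 2, and so adds $(a,a^2)$ to the position. We first take $n_1$ such steps, with $a=(1-2m_0)/n_1$.

A *quadratic step* transfers two draws with coefficients $a$ and $-a$, and so adds $(0,2a^2)$. We then take $n_1^2$ such steps, with $a$ chosen to arrive at $1-s_0$. In both cases $a\asymp\delta^2$.

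Fix a step. Let $(m_j,s_j)$ be the sum and sum of squares of the untouched coefficients of side $j$. Then

$$\min(s_1,s_2)\ge T^{-8},\qquad\max(s_1,s_2)\ge2/5 .\tag{5}$$

Choose these coefficients so that the untouched part is $U+U'$, where $U$ and $U'$ are independent copies of $U_1(m_1/2,s_1/2)+U_2(m_2/2,s_2/2)$. Define

$$F(x)=E\phi(x+U),\qquad G(x)=EF(x+U'),$$

$$f(x)=\frac{G(ax)}{a},\qquad Q(x,y)=\frac{G\{a(x-y)\}+G\{a(y-x)\}}{2a^2}.$$

A linear step leads from $aP_1f$ to $aP_2f$. A quadratic step leads from $a^2(P_1\otimes P_1)Q$ to $a^2(P_2\otimes P_2)Q$.

**Lemma 2.** *For each step there is a statistic $D$ that, with probability at least $1-\exp(-cT^3)$, is within $C/T$ of $P_0f$ for a linear step and of $(P_0\otimes P_0)Q$ for a quadratic step. It is computed from labels and queries, using at most $\delta^{-C}$ labelled curves and operations.*

We insert $aD$, respectively $a^2D$, between the two ends of the step. The first of the resulting links is charged to side 1 and the second to side 2. This completes the chain.

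## 3. Discussion

Under (1), calibrating a detector requires neither a distribution theory for its score nor an estimate of the covariance. There is no conflict with the impossibility of estimating $P_0$ in total variation. Theorem 1 concerns sets chosen independently of the calibration curves, whereas total variation takes a supremum over all sets.

The results determine what is possible and are not a practical proposal. The constants are very large, and we do not know whether the optimal rate can be attained in polynomial time. The error is additive, so the bounds are uninformative about $p$-values much smaller than $(\log N)^{-1/2}$. The proof uses in an essential way that the outliers carry the same Gaussian noise as the clean curves.

## Appendix

### Preliminaries

Until the end of the proof of Lemma 2, the constants $C$ and $c$ do not depend on $p$. We fix $p$ in the proof of Lemma 4, and then take $T_0$ large. A quantity is *negligible* if it is at most $T^C\delta$, and $\approx$ denotes a negligible difference. Unmarked norms of operators are operator norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

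We use the following standard facts (Janson, 1997, Chapters 2, 4 and 6). Every $g\in L^2(\gamma)$ has an orthogonal Wiener chaos expansion $\sum_{j\ge0}g_j$, with $g_j(-z)=(-1)^jg_j(z)$. Mehler's formula states that

$$Eg\{rz+(1-r^2)^{1/2}Z\}=\sum_jr^jg_j(z)\qquad(|r|\le1).\tag{A1}$$

The first chaos consists of the variables $\langle b,z\rangle\sim N(0,\|b\|^2)$, with $b$ in the Cameron–Martin space $\mathcal H$. The second consists of the variables $I_B(z)=\sum_j\lambda_j(\langle e_j,z\rangle^2-1)$, where $B$ is a symmetric Hilbert–Schmidt operator on $\mathcal H$ with eigenpairs $(\lambda_j,e_j)$. The variance of $I_B$ is $2\|B\|_{\rm HS}^2$.

The log characteristic function of $c_0+\langle b,Z\rangle+I_B(Z)$ is

$$iuc_0-\sum_j\{iu\lambda_j+\tfrac12\log(1-2iu\lambda_j)\}-\tfrac12u^2\langle b,(1-2iuB)^{-1}b\rangle .\tag{A2}$$

Including their signs, the terms behave as follows. The last has nonpositive real part and modulus at most $u^2\|b\|^2/2$. The middle term has real part in $[-u^2\|B\|^2_{\rm HS},0]$ and imaginary part $-\sum_j\zeta(u\lambda_j)$, where

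$$\zeta(x)=x-\tfrac12\arctan(2x),\qquad|\zeta(x)|\le\tfrac43|x|^3,\qquad|\zeta'(x)|\le\min(1,|x|).\tag{A3}$$

Define $e\in\mathcal H$ and an operator $\Sigma$ by letting $\langle b,e\rangle$ and $\langle b,\Sigma b\rangle$ be the mean and variance of $\langle b,X-\mu_0\rangle$ under $\nu$. For unit $b$, (2) shows that this variable has density at most $C$ times the standard normal density. Hence

$$\|e\|\le C,\qquad cI\le\Sigma\le CI .\tag{A4}$$

Call a quantity *observable* if it is built from queries by a bounded number of nested operations of two kinds. The first is expectation over at most $T^C$ independent draws from $P,P_1,P_2,\nu$. The second is application of a map of at most $T^C$ arguments whose size and Hölder-$1/2$ constant are at most $\delta^{-C}$ on the relevant range. An observable quantity may depend on curves drawn earlier. Averages over signs and over $v$ are computed exactly.

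Replace each expectation by an average over $\delta^{-C}$ fresh replicates. For $C$ large, induction on the depth shows that the mean absolute error is at most $\delta^6/10$. The median of $\lceil1/\delta\rceil$ repetitions then has error at most $\delta^6$, except with probability $\exp(-c/\delta)$. Complex quantities are treated by real and imaginary parts.

To *measure* a quantity is to carry out this procedure. We make at most $\delta^{-C}$ measurements, each with fresh draws, so they may be chosen adaptively. The draws are obtained by rejection from four disjoint groups of $\delta^{-C}$ labelled curves. Except with probability $\exp(-c/\delta)$, the supply suffices and all measurements are accurate. We work on this event. If any operation is undefined, the output is zero.

### Proof of Lemma 1

Write $Z_j=Y_j-\mu_0$. By (2), $(Z_1,Z_2,Z_3)$ has density at most $C$ with respect to $\gamma^3$. Hence $V-\mu_0=\sum v_jZ_j$ has density at most $C$ with respect to $\gamma$.

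Suppose that side 1 is correct. By (4), the first and third increments each have the form $\pm\{Eg^*(V-\mu_0)-\gamma g^*\}$, where $g^*$ is the left side of (A1) for some $g$ with values in $[0,1]$. The correlation is $r=t$ for the first link, and $r=tr_0(1-t^2+t^2r_0^2)^{-1/2}\le t$ for the third. By (A1), $\mathrm{var}_\gamma\,g^*\le t^2$. The Cauchy–Schwarz inequality bounds each increment by $Ct$.

Suppose that side 2 is correct. Let $g(z)=E\phi\{U_1(1-t,1-t^2)+t(\mu_0+z)\}$ and $\Delta=\sum_j(1-r_0^j)g_j$. By (4) and (A1), $h_1-h_2=E\Delta(V-\mu_0)$. Apply the Cauchy–Schwarz inequality under $\gamma^3$ *after* averaging over $v$. With $v'$ an independent copy of $v$, (A1) gives

$$|h_1-h_2|^2\le C\int\Big\{E_v\Delta\Big(\sum_lv_lz_l\Big)\Big\}^2d\gamma^3=C\sum_j(1-r_0^j)^2\|g_j\|^2E\{(v\cdot v')^j\}.$$

Now $v\cdot v'=1/3+(2/3)\cos(2\pi l/T^2)$, with $l$ uniform modulo $T^2$. Thus $E\{(v\cdot v')^j\}\le T^{-2}+(1-cT^{-4})^j$. Also $(1-r_0^j)^2\le\min(1,jT^{-6})$ and $\sup_jj(1-cT^{-4})^j\le CT^4$. Since $\sum\|g_j\|^2\le1$, the right side is at most $CT^{-2}$. $\square$

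### Weights and deconvolution

Fix a step and put $\sigma^2=s_W/2\ge T^{-8}/2$. By (4) we may write $U'=\sigma Z'+R$, with $Z'\sim\gamma$ independent of $R$. Let $a'=a$ for a linear step and $a'=2^{1/2}a$ for a quadratic step. For $x\in\mathcal E$ define

$$r=a'(a'^2+\sigma^2)^{-1/2},\qquad F_x(z)=EF\{x+(a'^2+\sigma^2)^{1/2}z+R\},$$

and let $F_{x,j}$ be the chaos components of $F_x$. Applying (A1) to $F_x$, and in the same way to $\phi$, gives for every $x$

$$G(x+a'z)=\sum_jr^jF_{x,j}(z),\qquad\mathrm{var}\,F(x+aZ)\le a^2/\sigma^2 .\tag{A5}$$

The coefficients $F_{x,j}$ can depend on the shift of an outlier in an arbitrary way. We use a weight to discard the shifts that alter them.

For a linear step let $\Phi(x)=F(ax+U')$. For a quadratic step let $\Phi(x)=F\{\pm a(x-X')+U'\}$, with a random sign and $X'\sim P$. Regard $\Phi(x)$ as an element of the $L^2$ space of these auxiliary variables. Put $\bar\Phi(\theta)=\int\Phi(\mu_0+\theta+z)\gamma(dz)$ and

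$$w(x)=\{1-\|\Phi(x)-\nu\Phi\|/\delta\}_+,\qquad\bar w(\theta)=\{1-\|\bar\Phi(\theta)-\bar\Phi(0)\|/\delta\}_+ .$$

The weight $w$ is observable, and $\bar w(0)=1$.

**Lemma 3.** *Uniformly in $\theta$, $E|w(\mu_0+\theta+Z)-\bar w(\theta)|\approx0$. Uniformly over $\theta$ with $\bar w(\theta)>0$, we have in $L^2(\gamma)$ that $F_{a\mu_0+a\theta}\approx F_{a\mu_0}$ for a linear step, and $F_{\pm a\theta}\approx F_0$ for a quadratic step.*

*Proof.* By (A5), $E\|\Phi(\mu_0+\theta+Z)-\bar\Phi(\theta)\|^2\le a^2/\sigma^2$ for every $\theta$. With (2), this gives $\|\nu\Phi-\bar\Phi(0)\|\le Ca/\sigma$. The first expectation in the lemma is therefore at most $Ca/(\sigma\delta)$, which is negligible because $a\asymp\delta^2$.

If $\bar w(\theta)>0$, then $E\|\Phi(\mu_0+\theta+Z)-\Phi(\mu_0+Z)\|^2\le(\delta+2a/\sigma)^2$. For a linear step, Jensen's inequality in $R$ gives the claim. For a quadratic step, first restrict to the event that the sign has a given value and $X'$ has $\ell_W=1$. This event has probability at least $1/4$. On it, $\pm a(\mu_0+Z-X')$ is distributed as $a'Z$, and Jensen's inequality applies again. $\square$

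Let $\pi$ be the law of $\theta$, and let $\pi_w(d\theta,dz)=\bar w(\theta)\pi(d\theta)\gamma(dz)$. Since $\pi\{0\}\ge1/2$, an approximation in $L^2(\pi_w)$ also holds at $\theta=0$ in $L^2(\gamma)$, and hence under $\nu$.

**Lemma 4.** *Let $g$ be an observable function with $|g|\le\delta^{-C}$ such that, in $L^2(\pi_w)$,*

$$g(\mu_0+\theta+z)\approx c(\theta)+\langle b(\theta),z\rangle+I_B(z),\qquad\|b(0)\|+\|B\|_{\rm HS}\le C .$$

*(i) If $B=0$ and $b(\theta)\equiv b$, one can estimate $c(0)$ within $C/T$ and $\|b\|^2$ within $C/T^2$.*

*(ii) If $0<\omega\le T$ and $\exp\{\omega^2\|b(0)\|^2/2\}\le\rho_1/\rho$, one can estimate $\omega c(0)-\sum_j\zeta(\omega\lambda_j)$ within $C$.*

*Proof.* Put $\omega=T$ in case (i). Let $\chi_\theta$ be the characteristic function of the approximating polynomial at $\theta$. By Lemma 3, for $0\le u\le\omega$,

$$\chi(u):=E[w(X)\exp\{iug(X)\}]\approx\int\bar w(\theta)\chi_\theta(u)\pi(d\theta).$$

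In both cases (A2) gives $|\chi_\theta(u)|\le(\rho_1/\rho)|\chi_0(u)|$ and $|\chi_0(u)|\ge\exp(-CT^2)$. Separating a mass $1-\rho$ at $\theta=0$, we obtain

$$|\chi(u)/\chi_0(u)-(1-\rho)|\le\rho_1+T^C\delta\exp(CT^2)\le1/2,$$

provided that $p$ is large enough. We also take $p$ so large that $|\chi(u)|\ge\delta$.

The disc with centre $1-\rho$ and radius $1/2$ is a compact subset of the open right half-plane. Hence the continuous logarithm $L$ of $\chi$, with $L(0)$ real, differs from the expression (A2) for $\chi_0$ by at most $C$ on $[0,\omega]$. Since $|\chi|\ge\delta$ and $|\chi'|\le\delta^{-C}$, measuring $\chi$ on a grid of $\delta^{-C}$ points determines $L(\omega)$ with negligible error.

In case (i) use $\mathrm{Im}\,L(T)/T$ and $-2\,\mathrm{Re}\,L(T)/T^2$. In case (ii) use $\mathrm{Im}\,L(\omega)$, noting that the last term of (A2) is bounded. $\square$

### Proof of Lemma 2 for a linear step

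We have $r/a\le1/\sigma$ and $r^2/a\approx0$. By (A5) and Lemma 3,

$$f(\mu_0+\theta+z)\approx c(\theta)+\langle b,z\rangle\ \text{ in }L^2(\pi_w),\qquad\|b\|\le1/\sigma,\qquad c(0)=P_0f .$$

Measure $\mathrm{var}_\nu f\approx\langle b,\Sigma b\rangle$. If $s_W=\max(s_1,s_2)$, then $\sigma^2\ge1/5$ by (5), and by (A4) the measurement is at most a constant $C_1(\rho)$.

Therefore, if the measurement exceeds $C_1$, the correct side is the side $j$ with the smaller $s_j$. We then let $D$ be the measurement of $P_jf$. Otherwise (A4) gives $\|b\|\le C$, and Lemma 4(i) supplies $D$. $\square$

### Proof of Lemma 2 for a quadratic step

*Part 1: expansion.* Let $x=\mu_0+\theta+z$ and $y=\mu_0+z'$, and apply (A5) in the variable $(z-z')/2^{1/2}$. Define $B$ by $2I_B=(r^2/a^2)F_{0,2}$, so that $\|B\|_{\rm HS}\le\sigma^{-2}$. Since $r^3/a^2\approx0$, Lemma 3 gives

$$Q(x,y)\approx c(\theta)+\langle b(\theta),z-z'\rangle+I_B(z)-2\langle z,Bz'\rangle+I_B(z')$$

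in $L^2(\gamma\otimes\gamma)$, uniformly over $\theta$ with $\bar w(\theta)>0$. The odd terms cancel at $\theta=0$, so $b(0)=0$.

Define the observable functions

$$q(x)=\int Q(x,y)\nu(dy),\qquad K(x,y)=\tfrac12\{q(x)+q(y)-\nu q-Q(x,y)\}.$$

Integrating the expansion and using (2), we find, for some function $c_1$,

$$q(x)\approx c_1(\theta)+\langle b(\theta)-2Be,z\rangle+I_B(z),\tag{A6}$$

$$K(x,y)\approx\tfrac12\langle b(\theta),z'-e\rangle+\langle z-e,B(z'-e)\rangle .\tag{A7}$$

In particular, the target satisfies

$$(P_0\otimes P_0)Q\approx2P_0q-\nu q-2\langle e,Be\rangle .\tag{A8}$$

Let $\tilde B=\Sigma^{1/2}B\Sigma^{1/2}$, and measure $(\nu\otimes\nu)K^2\approx\|\tilde B\|_{\rm HS}^2$. As for a linear step, a value above a suitable constant identifies the correct side $j$, and we then let $D$ be the measurement of $(P_j\otimes P_j)Q$. Otherwise (A4) gives $\|B\|_{\rm HS}\le C$, which we assume from now on.

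*Part 2: the large eigenvalues of $B$.* Put $\tau=T^{-7}$ and $M=\tau^{-4}$. Draw $y_1,\ldots,y_M$ from $\nu$, and define

$$\xi(x)=M^{-1/2}\{K(x,y_j)\}_{j\le M},\qquad u_j=\Sigma^{1/2}B(y_j-\mu_0-e).$$

Because $B$ is Hilbert–Schmidt, the $u_j$ are well-defined independent elements of $\mathcal H$. They satisfy $E(u_j\otimes u_j)=\tilde B^2$ and $E\|u_j\|^4\le C$. Let $A:\mathbb R^M\to\mathcal H$ send $v$ to $M^{-1/2}\sum v_ju_j$. Then $E\|AA^*-\tilde B^2\|_{\rm HS}^2\le C/M$. By (A7) and Markov's inequality, with probability at least $3/4$ we have both

$$\|AA^*-\tilde B^2\|\le C\tau^2,\qquad\xi(x)\approx c_2(\theta)+A^*\Sigma^{-1/2}(z-e)\ \text{ in }L^2(\pi_w),\tag{A9}$$

where $c_2(0)=0$. Assume (A9).

Let $\Gamma$ be the symmetric matrix obtained by measuring $\nu(\xi\xi^{\rm T})$, so that $\Gamma\approx A^*A$. Take its orthonormal eigenvectors with eigenvalues above $\tau^2$, and divide each by the square root of its eigenvalue. Let these be the columns of $\Xi$, and put $g=\Xi^{\rm T}\xi$ and $O=A\Xi$. Then $O^*O\approx I$. If there are no such eigenvalues, the terms involving $g$ below are absent.

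Let $\Lambda$ be the symmetric matrix obtained by measuring $\iint g(x)K(x,x')g(x')^{\rm T}\nu(dx)\nu(dx')$. By (A7) and (A9), $\Lambda\approx O^*\tilde BO$.

Let $\Pi\approx OO^*$ be the projection onto the range of $O$. On the span of the discarded eigenvectors, $\|Av\|^2\le2\tau^2\|v\|^2$. Hence $\|(I-\Pi)A\|^2\le2\tau^2$, and (A9) gives

$$\|(I-\Pi)\tilde B\|^2=\|(I-\Pi)\tilde B^2(I-\Pi)\|\le C\tau^2 .$$

It follows that $\|\tilde B-O\Lambda O^*\|\le C\tau$. With $J=O^*\Sigma^{-1/2}$ and $S=JJ^*$, (A4) now yields

$$\|B-J^*\Lambda J\|\le C\tau,\qquad\|\Lambda\|_{\rm HS}\le C,\qquad cI\le S\le CI .\tag{A10}$$

Moreover $g(x)\approx\Xi^{\rm T}c_2(\theta)+J(z-e)$ in $L^2(\pi_w)$.

*Part 3: the clean mean and covariance of $g$.* Up to negligible errors these are $\bar g=-Je$ and $S$. Measure the mean $\bar g_j$ and covariance $S_j$ of $g$ under $P_j$, for $j=1,2$. One of the two pairs is correct up to negligible errors.

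Apply Lemma 4(i) to $v^{\rm T}g$, with $v$ a unit vector parallel to $\bar g_1-\bar g_2$. Let $\hat g$ be the $\bar g_j$ for which $v^{\rm T}\bar g_j$ is nearer to the estimated mean. Apply the lemma again, with $v$ a unit eigenvector of $S_1-S_2$ whose eigenvalue is largest in modulus. Let $\hat S$ be the $S_j$ for which $v^{\rm T}S_jv$ is nearer to the estimated variance. The wrong side can be selected only if the two candidates are within $C/T$, respectively $C/T^2$, of each other. Therefore

$$\|\hat g-\bar g\|\le C/T,\qquad\|\hat S-S\|\le C/T^2 .\tag{A11}$$

*Part 4: the clean mean of $q$.* Let $\tilde q=q-2\hat g^{\rm T}\Lambda g$. By (A6) it has the form required in Lemma 4. By (A10) and (A11), its linear coefficient at $\theta=0$ satisfies

$$\|{-2Be}-2J^*\Lambda\hat g\|\le2\|J^*\Lambda(\bar g-\hat g)\|+C\tau\le C/T .$$

Thus Lemma 4(ii) applies with $\omega=cT$, for $c$ small enough. It gives a number $\hat L$ with

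$$\Big|\hat L-\omega P_0\tilde q+\sum_j\zeta(\omega\lambda_j)\Big|\le C,\tag{A12}$$

where the $\lambda_j$ are the eigenvalues of $B$.

Let $\hat\lambda_j$ be the eigenvalues of $\hat S^{1/2}\Lambda\hat S^{1/2}$. Pair the positive eigenvalues of the two operators in decreasing order, padding with zeros, and pair the negative ones likewise.

We use two classical inequalities (Horn & Johnson, 2013, Chapter 4). Weyl's inequality, which also holds for compact operators, bounds the change in each ordered eigenvalue by the norm of the perturbation. Ostrowski's theorem states that congruence by a nonsingular matrix multiplies each ordered eigenvalue by a factor between the extreme squared singular values of that matrix.

The nonzero eigenvalues of $J^*\Lambda J$ are those of $S^{1/2}\Lambda S^{1/2}$. By (A10) and (A11), the squared singular values of $\hat S^{1/2}S^{-1/2}$ are within $CT^{-2}$ of one. Hence

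$$|\lambda_j-\hat\lambda_j|\le C(T^{-2}\kappa_j+\tau),\qquad\kappa_j=\max(|\lambda_j|,|\hat\lambda_j|),\qquad\sum_j\kappa_j^2\le C .$$

Consider $\sum_j|\zeta(\omega\lambda_j)-\zeta(\omega\hat\lambda_j)|$. By (A3), the pairs with $\kappa_j\le T^{-3}$ contribute at most $CT^3\sum\kappa_j^3\le C$. There are at most $CT^6$ other pairs, and each contributes at most

$$CT\min(1,T\kappa_j)(T^{-2}\kappa_j+\tau)\le C(\kappa_j^2+T\tau).$$

Since $\tau=T^{-7}$, the whole sum is at most $C$. So (A12) remains true with $\hat\lambda_j$ in place of $\lambda_j$.

*Part 5: conclusion.* We have $P_0q\approx P_0\tilde q+2\hat g^{\rm T}\Lambda\bar g$ and $|\langle e,Be\rangle-\bar g^{\rm T}\Lambda\bar g|\le C\tau$. Also $\|\bar g\|\le C$. By (A8), (A11) and Part 4, the number

$$\frac2\omega\Big\{\hat L+\sum_j\zeta(\omega\hat\lambda_j)\Big\}+2\hat g^{\rm T}\Lambda\hat g-\nu q,$$

with $\nu q$ measured, is within $C/T$ of $(P_0\otimes P_0)Q$ whenever (A9) holds.

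Let $D$ be the median of $T^3$ repetitions with independent $y_1,\ldots,y_M$. By Hoeffding's inequality, (A9) holds in more than half of them except with probability $\exp(-T^3/8)$. $\square$

### Proof of Proposition 1

The chain has at most $C\delta^{-4}$ links. Its members other than the inserted statistics are observable, and their measurement errors total at most $C\delta^2$. Lemma 2 holds for all steps at once except with probability $C\delta^{-4}\exp(-cT^3)\le1/T$.

On that event, the correct side is charged at most $C/T$ at the ends of the chain, and nothing for changes of coefficients. It is charged at most $Ca/T$ for each linear step and $Ca^2/T$ for each quadratic step. The sum of $a$ over the linear steps and the sum of $a^2$ over the quadratic steps are both at most one.

By (3), $|\Psi-\psi|\le C/T$ except with probability $C/T$. Both numbers lie in $[0,1]$, so the bound in expectation follows. We may take $k=\lceil\delta^{-C}\rceil\le\exp(CT^2)$. $\square$

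### Proof of Theorem 1

The subsets in Definition 1 depend on the data. The next lemma shows that a few randomly chosen curves cannot reveal this dependence.

**Lemma 5.** *Let $n=k\beta(\beta+1)$. Let $(Y_i,\ell_i')_{i\le n}$ be exchangeable pairs, with $\ell'_i\in\{0,1\}$ and with the $Y_i$ independent and identically distributed. The law of the first $k$ pairs is within $(k/\beta)^{1/2}$ in total variation of a mixture of $k$-fold product laws, in each of which $Y_i$ has its original distribution.*

*Proof.* Let $\eta_j$ be the conditional entropy of $\ell'_1$ given $Y_1$ and $j$ other pairs. This sequence is nonincreasing and lies in $[0,1]$. So some $j\in\{0,k,\ldots,(\beta-1)k\}$ has $\eta_j-\eta_{j+k}\le1/\beta$. Let $\mathcal G$ consist of the last $j$ pairs.

Define a reference law as follows. The variable $\mathcal G$ keeps its distribution, and given $\mathcal G$ the first $k$ pairs are independent. Each $Y_i$ has its original distribution, and $\ell'_i$ has its true conditional law given $(Y_i,\mathcal G)$. By exchangeability this conditional law does not depend on $i$.

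Write $I$ for mutual information and $\mathrm{Ent}$ for entropy. The Kullback–Leibler divergence of the true law from the reference law is

$$I(Y_{1:k};\mathcal G)+\{k\eta_j-\mathrm{Ent}(\ell'_{1:k}\mid Y_{1:k},\mathcal G)\}.$$

By the chain rule the entropy is at least $k\eta_{j+k}$, so the second term is at most $k/\beta$.

For the first term, choose $\beta^2$ disjoint groups of $k$ indices outside $\mathcal G$. By exchangeability, their $Y$-values have equal mutual information with $\mathcal G$. The groups are independent, so these informations sum to at most the joint information. The groups are also independent of the $Y$-values in $\mathcal G$, so the joint information is at most the entropy of the $j$ labels in $\mathcal G$, which is at most $k\beta$. The first term is therefore at most $k/\beta$. Pinsker's inequality completes the proof. $\square$

Suppose first that the $n$ curves in Definition 1 are independent copies of $\mu_0+\theta+Z$, where $\theta$ is independent of $Z$ and has a law $\pi$ with $\pi\{0\}\ge1-\rho$. Attach labels $\ell_i$ satisfying (a) and (b) of §2·1, and let $H^*=\{i:\ell_i=1\}$. Except with probability $e^{-cn}$ we have $|H^*|>n/2$, and then

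$$\min_{|H|>n/2}\Psi(H,H^*)\le\tilde\psi\le\max_{|H|>n/2}\Psi(H^*,H).\tag{A13}$$

Let $\hat H$ maximize $|\Psi(H^*,H)-\psi|$ over $|H|>n/2$, with ties broken uniformly at random. Let $\ell'_i$ indicate membership of $\hat H$, and put $Y_i=(\theta_i,Z_i,\ell_i)$. The pairs $(Y_i,\ell_i')$ are exchangeable. By Jensen's inequality, $E|\Psi(H^*,\hat H)-\psi|$ is at most the mean absolute error of $\Psi$ applied to the first $k$ labelled curves.

By Lemma 5, at a cost of $1/T$, we may replace the law of these curves by a mixture of product laws satisfying (a) and (b). To check (c), consider the event that the mean of $\ell'_1,\ldots,\ell'_k$ is below $(\rho_1+1/2)/2$. Since $|\hat H|>n/2$, its true probability is at most $e^{-ck}$, by Hoeffding's inequality for sampling without replacement. Under a product law violating (c), its probability is at least $1/2$. Such laws therefore have mixing weight at most $C/T$.

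Proposition 1 now gives $E\max_H|\Psi(H^*,H)-\psi|\le C/T$. The same argument applies with the sides interchanged. By (A13), $E|\tilde\psi-\psi|\le C/T$.

Return to model (1), and let $\pi$ be the empirical distribution of $\theta_1,\ldots,\theta_N$. Let $\bar\psi$ be the average of $\tilde\psi$ over all subsets of size $n$. Sampling $n$ shifts without and with replacement differ by at most $n^2/N$ in total variation. Hence $|E\bar\psi-\psi|\le C/T+n^2/N\le C/T$.

Changing one curve changes $\bar\psi$ by at most $n/N$. The bounded differences inequality gives

$$\mathrm{pr}(|\bar\psi-E\bar\psi|>1/T)\le2\exp\{-2N/(nT)^2\}.$$

Conditionally on the curves, Hoeffding's inequality gives $\mathrm{pr}(|\hat\psi-\bar\psi|>1/T)\le2\exp(-2N/T^2)$. Since $T^2\le n\le N^{1/4}$, the probability bound follows.

Computing $\tilde\psi$ takes at most $4^nn^kk^C\le C^n$ operations, because $n\ge k^3$. For (i), take the largest $T$ such that the bound $\exp(CT^2)$ on $n$ is at most $N^{1/4}$. For (ii), take the largest $T$ such that it is at most $\log N$. $\square$

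### Proof of Theorem 2

In this proof $T=(8\log N)^{1/2}$, and $\delta_x$ is the point mass at $x$. Let $\kappa$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $\kappa_T(x)=T\kappa(Tx)$.

Let $\Delta=c/T$ and $\upsilon=(1-\rho/2)(\delta_0-\delta_\Delta)$. The signed measure $\upsilon*\kappa_T$ has total mass zero. Its norm is at most $\Delta T\|\kappa'\|_1\le\rho$ for small $c$. Its positive and negative parts $\upsilon_+$ and $\upsilon_-$ thus have a common mass $m\le\rho/2$. Define the probability measures

$$\pi_0=(1-\rho/2)\delta_0+\upsilon_-+(\rho/2-m)\delta_0,\qquad\pi_1=(1-\rho/2)\delta_\Delta+\upsilon_++(\rho/2-m)\delta_0 .$$

The density $g$ of $(\pi_0-\pi_1)*\gamma$ has Fourier transform $\hat\upsilon(u)\{1-\hat\kappa(u/T)\}e^{-u^2/2}$, which vanishes on $[-T,T]$. Hence

$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le Ce^{-T^2/4}=CN^{-2}.$$

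Draw the $N$ means independently from $\pi_0$ or from $\pi_1$. The two laws of the sample are within $C/N$ in total variation. With probability tending to one, the means satisfy (1) with $\mu_0=0$ and $\mu_0=\Delta$, respectively. The two values of $P_0\phi$ differ by at least $c\Delta$, so the two-point testing argument gives the result. $\square$

### Proof of Theorem 3

By Hoeffding's inequality, the fraction of outliers in $\mathcal C$ is at most $\rho_1$ except with probability $\exp(-cN^{1/2})$. Condition on such a set $\mathcal C$ and on the curves outside it. The functions $\phi_i$ are then fixed, and the curves in $\mathcal C$ follow (1) with bound $\rho_1$. Theorem 1(i) and a union bound give the first claim, with failure probability at most $\exp(-cN^{1/2})+4N\exp(-N^{1/8})\le N^{-1}$.

Now let $i\notin\mathcal O_N$. Condition on a set $\mathcal C$ not containing $i$, and on the other curves outside it. Then $s_i(\cdot)$ is fixed and $X_i\sim P_0$. Hence $\mathrm{pr}(p_i^*\le u)\le u$ for $u\in[0,1]$, with equality if there are no atoms. Combining this with the first claim, and using $\mathrm{pr}(i\notin\mathcal C)\ge1/2$, proves the remaining statements. $\square$

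## References

Baraud, Y., Birgé, L. & Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425–517.

Bashari, M., Sesia, M. & Romano, Y. (2025). Robust conformal outlier detection under contaminated reference data. arXiv:2502.04807.

Bates, S., Candès, E., Lei, L., Romano, Y. & Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* **51**, 149–178.

Cai, T. T. & Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

De, A., Mossel, E. & Neeman, J. (2019). Is your function low-dimensional? In *Proc. 32nd Conf. Learning Theory*.

Devroye, L., Mehrabian, A. & Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist.* **14**, 2338–2361.

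Diakonikolas, I., Iakovidis, G., Kane, D. M. & Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Horn, R. A. & Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge: Cambridge University Press.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Jin, J. & Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Am. Statist. Assoc.* **102**, 495–506.

Kotekal, S. & Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Langsrud, Ø. (2005). Rotation tests. *Statist. Comput.* **15**, 53–60.

Lecué, G. & Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* **48**, 906–931.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–225.

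Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385–403.

Raghavendra, P. & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd ACM–SIAM Symp. Discrete Algorithms*, 373–387.

Ren, H., Chen, N. & Zou, C. (2017). Projection-based outlier detection in functional data. *Biometrika* **104**, 411–423.

Sun, Y. & Genton, M. G. (2011). Functional boxplots. *J. Comput. Graph. Statist.* **20**, 316–334.
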